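# Sharp thresholds for $\ell_1$ recovery of sparse polynomials of high degree in the monomial basis

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to learn a polynomial from corrupted data is to minimize the $\ell_1$ norm of its monomial coefficients plus that of the residual. The sample size required by the guarantee of Ho, Schaeffer, Tran and Ward for this program grows exponentially with the degree $p$. We ask whether sparsity removes this growth, and show that it does not. For every sparsity level $s\ge2$ we find the exact exponent $\gamma_s$ at which the univariate problem passes from failure to success. On $[0,1]$, two-term polynomials already need about $3.17^p$ samples. We also determine how far an outlier may lie from the data, and we find the phase transition of ordinary basis pursuit with a real Vandermonde matrix. With the best nodes in $[0,1]$, this transition occurs at $p\cos(\pi/2s)$ samples. The thresholds are the same for independent and for weakly dependent data.

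## 1. Introduction

Sparse regression over a dictionary of monomials is widely used to identify nonlinear models from data [1, 2]. In [3], Ho, Schaeffer, Tran and Ward studied this approach when the inputs are dependent and some of them are outliers. They proved that the matrix $[Id_m,\Phi]$, where $\Phi$ is the monomial dictionary, has the null space property once the number of samples $m$ is large enough.

Their condition requires $m>1/D$, where $D$ is a lower bound for $\mathbb E|f(x)|$ over polynomials whose coefficients have unit $\ell_1$ norm. On $[-1,1]$, the Chebyshev polynomials show that $D=O((1+\sqrt2)^{-p})$. The experiments in [3], at degrees up to ten, needed far fewer samples than the theory, and the authors suggested that sparsity could be used to relax the condition on $m$.

Sparsity does help in neighboring problems. By Descartes' rule of signs, $2s$ positive nodes determine an $s$-sparse polynomial. If the coefficients are nonnegative, convex methods succeed with $2s+1$ samples [4, 5]. In the Legendre basis, $s\,\mathrm{polylog}(p)$ random samples suffice [6]. For signed monomial coefficients, the authors of [7] observed that the restricted isometry property fails and asked how many evaluations basis pursuit needs. They obtained guarantees by moving the nodes to the complex torus. We know of no sharp result for real nodes, and of no study of the null space property of $[Id_m,\Phi]$ as the degree grows.

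In this work, we determine both thresholds in one variable, for every fixed $s\ge2$.

- The matrix $[Id_m,\Phi]$ acquires the null space property of order $s$ at $m=e^{(\gamma_s+o(1))p}$. For data in $[0,1]$,
$$\gamma_s=\int_0^{k}\sqrt{\frac{k-u}{u(1-u^2)}}\,du,\qquad k=\cos\frac{\pi}{2s}.\tag{1.1}$$
Below this threshold, the program of [3] fails on an explicit polynomial, for all data and in every dimension.
- The matrix $\Phi$, with nonnegative nodes distributed according to $\mu$, acquires the property at
$$\frac pm=\int\frac{1+x}{|x+e^{i\pi/s}|}\,d\mu(x).$$

The proofs show that real samples act like Fourier measurements of the coefficient vector, with one band of frequencies missing. Potential theory gives the width of that band. Locating the arc on which a constrained polynomial lives is a classical method [8, 9], and the case of one multiple zero goes back to Lachance, Saff and Varga [8]. Our additional step is to prove that the whole band is present at a single location in the coefficient vector. This is what makes the upper and lower bounds meet.

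The paper is organized as follows. Section 2 sets up the problem, and Section 3 proves the thresholds. Section 4 applies them to dependent, designed and multivariate data. Section 5 gives examples, and Section 6 concludes.

## 2. Problem Statement

We identify $h\in\mathbb R^{p+1}$ with the polynomial $\sum_n h_nz^n$, so that $\|h\|_1=\sum_n|h_n|$. An unknown polynomial $f$ of degree at most $p$ is observed through
$$u^{(i)}=x^{(i)}+\theta^{(i)},\qquad y^{(i)}=f(x^{(i)}),\qquad i=1,\dots,m.$$
At most $s_\theta$ of the $\theta^{(i)}$ are nonzero, and the corresponding $u^{(i)}$ are the outliers. The dictionary matrix is defined by $(\Phi h)_i=h(u^{(i)})$. The program of [3] is
$$\min_{\mathbf c,\mathbf e}\ \|\mathbf c\|_1+\|\mathbf e\|_1\quad\text{subject to}\quad \mathbf y=\Phi\mathbf c+\mathbf e.\tag{2.1}$$
Without outliers, one can also use
$$\min_{\mathbf c}\ \|\mathbf c\|_1\quad\text{subject to}\quad\mathbf y=\Phi\mathbf c.\tag{2.2}$$
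We say that $f$ is *recovered* if $\mathbf c=f$ gives the unique minimizer.

The clean data lie in an interval $K$. We treat two cases together:
$$q=1,\quad K=[0,B];\qquad\qquad q=2,\quad K=[-B,B].$$
The numbers $B>0$ and $s\ge2$ are fixed, and $p\to\infty$, possibly along a subsequence. The hardest targets will be the $s$-sparse polynomials
$$f_{j,s}(x)=x^j\sum_{l=0}^{s-1}(-x^q)^l .$$

For $0\le\phi<\pi$ and $t\ge0$, put
$$w_\phi(t)=\frac{1+t}{|t+e^{i\phi}|},\qquad \beta=\frac{1-B}{|B+e^{i\phi}|}\in(-1,1),$$
$$\mathcal E(\phi,B)=\int_0^1\sqrt{\frac{(1+\beta)(1+t-|e^{i\phi}-t|)}{2(1+t-\beta|e^{i\phi}-t|)}}\;\frac{dt}{t}.$$
The integrand is $O(t^{-1/2})$ locally uniformly in $\phi$, so $\mathcal E$ is continuous in $\phi$. Our thresholds are
$$\delta_s(\mu)=\Big(\int w_{\pi/s}(x^q)\,d\mu(x)\Big)^{-1},\qquad \gamma_s=\frac1q\,\mathcal E\Big(\frac\pi s,B^q\Big).$$
We also set $\gamma_\infty=\mathcal E(0,B^q)/q=\frac2q\operatorname{arsinh}(B^{-q/2})$.

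Finally, let $\mathbb T$ be the unit circle and
$$\Gamma_\phi=\{z\in\mathbb T:\ z^q=-e^{i\xi}\text{ for some }|\xi|\le\phi\}.$$
This set consists of $q$ arcs and is disjoint from $K$. Its interior is taken relative to $\mathbb T$. The letters $c,C$ denote positive constants independent of $p$.

## 3. Reconstruction Threshold Analysis

### 3.1. Tools from Compressive Sensing

A matrix has the *null space property* of order $s$ if $\|w_S\|_1<\frac12\|w\|_1$ for all nonzero $w$ in its kernel and all $|S|\le s$. The property is *stable* with constant $\rho<1$ if $\|w_S\|_1\le\frac{\rho}{1+\rho}\|w\|_1$. For a given $S$, the first inequality is equivalent to $\ell_1$ recovery of every vector supported on $S$ [10, Theorem 4.4].

We need a form of Logan's phenomenon [11] for sequences. The constant $\pi/s$ below is the counterpart of the sharp constant of Malykhin and Ryutin [12] for trigonometric polynomials and entire functions; see also [13]. We use it only as a tool and include a proof of the form required. Write $\operatorname{sinc}t=(\sin t)/t$.

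**Lemma 3.1.** *Call $a\in\ell_1(\mathbb Z)$ $\phi$-limited if $a(z)=\sum a_nz^n$ vanishes on $\mathbb T\setminus\Gamma_\phi$.*

*(a) If $\phi<\pi/s$, every $\phi$-limited $a$ satisfies $\|a_S\|_1\le\rho\|a_{S^c}\|_1$ for $|S|\le s$, where $\rho=\operatorname{sinc}\frac{\pi-s\phi}{2}<1$.*

*(b) If $\phi>\pi/s$ and $S=\{0,q,\dots,q(s-1)\}$, some real $\phi$-limited $a$ satisfies $\sum_{l=0}^{s-1}(-1)^la_{ql}>\|a_{S^c}\|_1$.*

*Proof.* It suffices to treat $q=1$. For $q=2$, apply (a) to the even and odd parts separately, and substitute $z^2$ for $z$ in (b). After multiplying $a_n$ by $(-1)^n$, the constraint says that $\hat a(\xi)=\sum a_ne^{in\xi}$ vanishes for $\phi\le|\xi|\le\pi$.

(a) For $0\le l<s$, let $b^{(l)}_n=a_{l+sn}$. When $|\xi|\le\pi/s$,
$$e^{il\xi}\,\hat b^{(l)}(s\xi)=\frac1s\sum_{k=0}^{s-1}e^{-2\pi ikl/s}\,\hat a\Big(\xi+\frac{2\pi k}s\Big)=\frac1s\,\hat a(\xi).$$
Hence all the $b^{(l)}$ have the same $\ell_2$ norm $N$, and their transforms vanish on $[\pi-2\tau,\pi+2\tau]$, where $\tau=(\pi-s\phi)/2$.

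Let $b$ be one of these sequences. Evaluating $\hat b$ at $\pi$, and integrating it against a triangle function on this interval, gives
$$\sum_n(-1)^nb_n\big(\operatorname{sinc}^2(n\tau)-\rho^2/2\big)=0.$$
For $n\ne0$ we have $0\le\operatorname{sinc}^2(n\tau)\le\rho^2$, so $|b_0|\le\frac{\rho^2}2\|b\|_1$. The same holds for shifts of $b$. Thus $\|b\|_\infty\le\frac{\rho^2}{2}\|b\|_1$.

We claim that every finite $T\subset\mathbb Z$ satisfies
$$\|b_T\|_1-\rho\|b_{T^c}\|_1\le\sqrt2\,(|T|-1)N.$$
For $|T|=0$, use $N^2\le\|b\|_\infty\|b\|_1$. For $|T|=1$, use $\rho^2/(2-\rho^2)\le\rho$. For $|T|\ge2$, use $\|b_T\|_1\le\sqrt{|T|}\,N$. Summing over the $s$ residue classes gives $\|a_S\|_1-\rho\|a_{S^c}\|_1\le\sqrt2(|S|-s)N\le0$.

(b) We must make $\Lambda(a)=\sum_{n\in S}a_n-\|a_{S^c}\|_1$ positive. Put $t_n=n-\frac{s-1}2$, $\sigma_n=\operatorname{sign}\cos(\pi t_n/s)\in\{\pm1\}$, and
$$F_n=\frac{\cos(\pi t_n/s)}{s^2/4-t_n^2}=\frac1s\int_{-\pi/s}^{\pi/s}\cos(s\xi/2)\,e^{-it_n\xi}\,d\xi .$$
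Then $\hat F$ vanishes for $\pi/s\le|\xi|\le\pi$. Since $\sigma_{n+s}=-\sigma_n$, the frequencies of $\sigma$ are odd multiples of $\pi/s$. Hence $\Lambda(F)=\sum\sigma_nF_n=0$.

Let $E_n=\cos(\pi t_n/s)\operatorname{sinc}^2(\epsilon n)$, with $\epsilon>0$ and $\pi/s+2\epsilon\le\phi$. No $F_n$ vanishes, so by dominated convergence the derivative of $\Lambda(F+tE)$ at $t=0$ is $\sum\sigma_nE_n=\|E\|_1>0$. Take $a=F+tE$ with $t>0$ small. ∎

**Lemma 3.2.** *Let $\phi<\pi/s$ and $c>0$. There is $\rho<1$ such that*
$$\|h_S\|_1\le\tfrac{\rho}{1+\rho}\|h\|_1+o(1),$$
*uniformly over $|S|\le s$ and over polynomials $h$ of degree at most $p$ with $\|h\|_1\le1$ and $|h|\le e^{-cp}$ on $\mathbb T\setminus\Gamma_\phi$.*

*Proof.* Take $\phi<\phi'<\pi/s$ and a smooth $\chi:\mathbb T\to[0,1]$ that equals $1$ on $\Gamma_\phi$ and $0$ off $\Gamma_{\phi'}$. The $n$th Fourier coefficient of $(1-\chi)h$ is at most $\min(e^{-cp},Cp^2/n^2)$ in modulus. These bounds sum to $O(pe^{-cp/2})$. Apply Lemma 3.1(a) to $\chi h$. ∎

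### 3.2. From Potentials to Polynomials

We use standard facts from potential theory [9, 14].

**Definition 3.3.** Let $0<\phi<\pi$. A function $U$ is a *$\phi$-potential with slope $\kappa$* if:

- (P1) $U(z)=C_U+\int\log|z-t|\,d\nu(t)$, where $C_U\in\mathbb R$ and $\nu$ is a finite positive measure on $K\cup\Gamma_\phi$;
- (P2) $U\le0$ on $\mathbb T$, $U=0$ on $\Gamma_\phi$, and $U$ is continuous near $\Gamma_\phi$;
- (P3) each compact subset of the interior of $\Gamma_\phi$ has a complex neighborhood on which $U(z)\ge\kappa\log|z|+c\,\big|\log|z|\big|$ for some $c>0$.

Condition (P1) will always be checked as follows. Suppose that $U$ satisfies (P2) and (P3), is subharmonic off $\Gamma_\phi$, is harmonic off $K\cup\Gamma_\phi$, and equals $W\log|z|+O(1)$ at infinity. By (P3), the sub-mean value inequality holds at interior points of $\Gamma_\phi$. The endpoints are removable. So $U$ is subharmonic in $\mathbb C$, and the Riesz representation gives (P1) with total mass $W$.

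We say that monic polynomials $P_p$ *discretize* $\nu$ if their zeros lie in $K\cup\Gamma_\phi$ and their zero counting measures, divided by $p$, converge weakly to $\nu$. Then $C_U+\frac1p\log|P_p|\to U$ locally uniformly off $K\cup\Gamma_\phi$. By the principle of descent, every compact set $E$ satisfies
$$\max_E\ e^{C_Up}|P_p|\le\exp\big(p\max_EU+o(p)\big).\tag{3.1}$$

**Proposition 3.4.** *Let $\phi>\pi/s$, let $U$ be a $\phi$-potential with slope $\kappa\in(0,1)$, and let $P_p$ discretize its measure. Put $j=\lfloor\kappa p\rfloor$. There are $c,\eta>0$ and, for all large $p$, a real polynomial $h$ with $\deg h<\deg P_p$ such that*
$$|h|\le e^{(C_U-c)p}|P_p|\quad\text{on }K,\tag{3.2}$$
$$\|f_{j,s}-th\|_1\le\|f_{j,s}\|_1-\eta t\quad\text{for all small }t>0.\tag{3.3}$$

*Proof.* Apply Lemma 3.1(b) with an angle between $\pi/s$ and $\phi$. This gives a sequence $a$ such that $a(z)$ is supported in a compact subset $J$ of the interior of $\Gamma_\phi$. Form the shifted de la Vallée Poussin means
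$$F_p(z)=z^j\int_{-\pi}^{\pi}a(e^{i\theta})\,k_p(ze^{-i\theta})\frac{d\theta}{2\pi},\qquad k_p(z)=\binom{2p}{p}^{-1}(z+2+z^{-1})^p.$$
The coefficients of $z^{-j}F_p$ are $a_n\binom{2p}{p+n}/\binom{2p}p$. They converge to $a$ in $\ell_1$ by dominated convergence.

Write $z=e^{\tau+i\vartheta}$, and let $\Delta(\vartheta)$ be the angular distance from $e^{i\vartheta}$ to $J$. Since $|z+2+z^{-1}|=2\cosh\tau+2\cos\vartheta$, we have for $|\tau|\le1$
$$|F_p(z)|\le Cp\,e^{pV(z)},\qquad V(z)=\kappa\tau+\log\frac{\cosh\tau+\cos\Delta(\vartheta)}2 .$$
We have $V\le\kappa\tau+\tau^2/4$, so (P3) gives $V<U$ at all points near $J$ with $\tau\ne0$. At points of $\Gamma_\phi\setminus J$ we have $V<0=U$, and the inequality $V<U$ persists nearby. Hence $V<U$ on $\Omega\setminus\Gamma_\phi$ for some open neighborhood $\Omega$ of $\Gamma_\phi$. We may assume that $\Omega\subset\{|\tau|<1\}\setminus K$.

Fix $\chi\in C_c^\infty(\Omega)$ equal to $1$ near $\Gamma_\phi$. The support of $\bar\partial\chi$ is a compact subset of $\Omega\setminus\Gamma_\phi$. On it, $|F_p/P_p|\le e^{(C_U-2c)p}$ for some $c>0$ and all large $p$. We now make the standard $\bar\partial$ correction
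$$H(z)=\chi(z)F_p(z)-\frac{P_p(z)}{\pi}\int_{\mathbb C}\frac{F_p(\zeta)\,\bar\partial\chi(\zeta)}{P_p(\zeta)(z-\zeta)}\,dA(\zeta).$$
Since $1/(\pi z)$ is a fundamental solution of $\bar\partial$, the function $H$ is entire. Its growth shows that it is a polynomial of degree less than $\deg P_p$. Since $1/|z|$ is locally integrable, for large $p$ we have
$$|H-\chi F_p|\le e^{(C_U-c)p}|P_p|\quad\text{on }\mathbb C .$$
As $\chi=0$ on $K$, the polynomial $H$ satisfies (3.2).

On $\mathbb T$, the function $H-\chi F_p$ is exponentially small by (3.1) and (P2). So is $(1-\chi)F_p$, because $V<0$ on $\mathbb T\setminus J$. Thus the $O(p)$ coefficients of $H-F_p$ are exponentially small, and $\|z^{-j}H-a\|_1\to0$.

Let $h$ be obtained by taking the real parts of the coefficients of $H$. Both (3.2) and this convergence are preserved. With $S$ as in Lemma 3.1(b) and $t>0$ small,
$$\|f_{j,s}-th\|_1=\|f_{j,s}\|_1-t\Big(\sum_{l=0}^{s-1}(-1)^lh_{j+ql}-\|h_{(j+S)^c}\|_1\Big).$$
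The bracket has a positive limit by the choice of $a$. This proves (3.3). ∎

### 3.3. Two Explicit Potentials

In this subsection $q=1$ and $0<\phi<\pi$. The relation
$$\sinh v=\tan\frac\phi2\cdot\frac{1-z}{1+z},\qquad v=t+i\eta,$$
maps $\hat{\mathbb C}\setminus\Gamma_\phi$ conformally onto the strip $|\eta|<\pi/2$. The unit disc corresponds to $t>0$, and $\mathbb T\setminus\Gamma_\phi$ to $t=0$.

Write $v_x$ for the image of $x$. Then $v_\infty=-v_0$, and $|v_x|<v_0$ for $0<x<\infty$. A direct computation gives
$$w_\phi(x)=\frac{\cosh v_0}{\cosh v_x},\qquad\text{so}\qquad 1\le w_\phi(x)\le w_\phi(1)=\sec\frac\phi2 .\tag{3.4}$$
The map $e^v$ takes the strip to a half-plane. Hence the Green function of $\hat{\mathbb C}\setminus\Gamma_\phi$ with pole at $x\in[0,\infty]$ is
$$g(z,x)=\operatorname{artanh}\frac{\cos\eta}{\cosh(t-v_x)}.\tag{3.5}$$
We extend it by zero to $\Gamma_\phi$.

The first potential describes polynomials with prescribed zeros.

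**Lemma 3.5.** *Let $\sigma$ be a finite positive measure on $[0,B]$, not concentrated at $0$, and let $W=\int w_\phi\,d\sigma$. Then*
$$U(z)=Wg(z,\infty)-\int g(z,x)\,d\sigma(x)$$
*is a $\phi$-potential with a slope $\kappa\in(0,W]$. Its measure has mass $W$ and equals $\sigma$ on $[0,B]$.*

*Proof.* Write $U=\int U_x\,d\sigma(x)$, where $U_x=w_\phi(x)g(\cdot,\infty)-g(\cdot,x)$. By convexity, $\operatorname{artanh}(w\xi)\ge w\operatorname{artanh}\xi$ when $w\ge1$ and $0\le w\xi\le1$. Taking $t=0$ in (3.5) and using (3.4), we get $U_x\le0$ on $\mathbb T$. This gives (P2).

Define $\omega=\omega(x)\in(0,1]$ by $\tanh v_x=(2\omega-1)\tanh v_0$, and let $\kappa_x=\omega\,w_\phi(x)$. Since $\log|z|$ vanishes on $\Gamma_\phi$, it equals $g(z,\infty)-g(z,0)$. Therefore
$$U_x-\kappa_x\log|z|=w_\phi(x)\big[(1-\omega)g(z,\infty)+\omega g(z,0)\big]-g(z,x).$$
Put $T=\tanh t$ and $\epsilon=\cos\eta/\cosh t$, so that $\epsilon\to0$ as $z\to\Gamma_\phi$. By (3.4) and (3.5), the right side equals
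$$\frac{\epsilon}{\cosh v_x}\left[\frac{1-\omega}{1+T\tanh v_0}+\frac{\omega}{1-T\tanh v_0}-\frac1{1-T\tanh v_x}\right]+O(\epsilon^3),$$
uniformly in $x$.

By the choice of $\omega$, the bracket is the gap in Jensen's inequality for $1/(1-\xi)$. This function has second derivative at least $1/4$ on $(-1,1)$, so the bracket is at least
$$\tfrac18T^2(\tanh^2v_0-\tanh^2v_x).$$
Near a compact subset of the interior of $\Gamma_\phi$ we have $|\sinh v|\ge1+c$. Since $|\sinh v|^2\le\sinh^2t+1$, the quantity $|T|$ is bounded below there. Integration against $\sigma$ now gives $U-\kappa\log|z|\ge c\epsilon$ on a small enough neighborhood, with $\kappa=\int\kappa_x\,d\sigma$.

Finally, $\big|\log|z|\big|=|g(z,\infty)-g(z,0)|=O(\epsilon)$, which proves (P3). Condition (P1) and the description of the measure follow as explained after Definition 3.3. ∎

The second potential describes polynomials that are exponentially small on $[0,B]$.

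**Lemma 3.6.** *There is a continuous $\phi$-potential $U$ of mass $1$ and slope $\kappa=\sqrt{(1+\beta)/2}$ such that:*

- *$U=-\mathcal E(\phi,B)$ on $[0,B]$;*
- *$U<0$ on $\mathbb T\setminus\Gamma_\phi$;*
- *on $\mathbb R$, $U$ increases strictly as one moves away from $[0,B]$.*

*Moreover, $\mathcal E(\phi,B)$ is strictly decreasing in $\phi$.*

*Proof.* The function $\psi=\tanh v_0\coth v$ maps $\hat{\mathbb C}\setminus\Gamma_\phi$ conformally onto the complement of $[-\tanh v_0,\tanh v_0]$. We have $\psi(\infty)=-1$ and
$$\psi(x)=\frac{|x+e^{i\phi}|}{1-x}\qquad(x>-1).$$
In particular, $\psi(0)=1$ and $\psi(B)=1/\beta$. On the interior of $\Gamma_\phi$, the boundary values of $\psi$ are positive from inside the disc and negative from outside.

The real Möbius map
$$M(\psi)=\frac{(1+\beta)(1-\psi)}{2(1-\beta\psi)}$$
is decreasing, and it sends $-1,1,1/\beta$ to $1,0,\infty$. Hence $M\circ\psi$ maps $[0,B]$ onto $[-\infty,0]$. The principal root $Y=\sqrt{M\circ\psi}$ is therefore analytic off $[0,B]\cup\Gamma_\phi$, with $\operatorname{Re}Y>0$ and $Y(\infty)=1$. Its boundary values are imaginary on $[0,B]$ and real on $\Gamma_\phi$.

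The closed form $\operatorname{Re}(Y\,dz/z)$ thus vanishes along both sides of both slits. Its only singularities are inverse square roots at $0$ and $B$. So its periods vanish, and it has a harmonic primitive $U$ that extends continuously to $\mathbb C$ and is constant on each slit. Normalize $U=0$ on $\Gamma_\phi$. Then $U=\log|z|+O(1)$ at infinity, and
$$U(0)=-\int_0^1Y(-t)\frac{dt}t=-\mathcal E(\phi,B).$$

We have $\partial U/\partial\log|z|=\operatorname{Re}Y>0$, which gives the monotonicity on $\mathbb R$. On the interior of $\Gamma_\phi$, this derivative is less than $\sqrt{M(0)}=\kappa$ from inside the disc and greater than $\kappa$ from outside. This proves (P3).

For $0<\theta<\pi-\phi$ we have $\operatorname{Im}\psi(e^{i\theta})>0$, and hence
$$\frac{d}{d\theta}U(e^{i\theta})=-\operatorname{Im}Y(e^{i\theta})>0.\tag{3.6}$$
Together with conjugation symmetry, this gives $U<0$ on $\mathbb T\setminus\Gamma_\phi$, and so (P2). By the minimum principle, $U$ attains its minimum on $[0,B]$. It is therefore subharmonic there too, and (P1) follows.

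Finally, suppose that $\phi<\phi'$ and $\mathcal E(\phi',B)\ge\mathcal E(\phi,B)$, and let $U'$ be the potential for $\phi'$. The maximum principle off $[0,B]\cup\Gamma_\phi$ gives $U'\le U$. This is false on $\Gamma_{\phi'}\setminus\Gamma_\phi$. ∎

If $U$ is a $\phi$-potential for $[0,B^2]$, then $\frac12U(z^2)$ is a $\phi$-potential for $q=2$ and $K=[-B,B]$, with the same mass and slope. We use both lemmas in this form when $q=2$.

### 3.4. Theoretical Thresholds

We begin with the dictionary matrix itself.

**Theorem 3.7.** *For each $p$, let $x^{(1)},\dots,x^{(m)}\in K$ be distinct and uncorrupted, with $m/p\to\delta\in(0,\infty)$. Suppose that their empirical measures converge weakly to $\mu$, where $\mu$ is not concentrated at $0$ and is symmetric if $q=2$.*

*(a) If $\delta>\delta_s(\mu)$, then for all large $p$ the matrix $\Phi$ has the stable null space property of order $s$, with a constant independent of $p$.*

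*(b) If $\delta<\delta_s(\mu)$, there is $\kappa\in(0,1)$ such that, for all large $p$, the target $f_{\lfloor\kappa p\rfloor,s}$ is not a minimizer of (2.2).*

*Proof.* For $0<\phi<\pi$, let $G$ be the Green function of $\hat{\mathbb C}\setminus\Gamma_\phi$, and put
$$W=\delta\int w_\phi(x^q)\,d\mu(x),\qquad U=WG(\cdot,\infty)-\delta\int G(\cdot,x)\,d\mu(x).$$
When $q=2$, we have $G(z,x)+G(z,-x)=g(z^2,x^2)$ and $2G(z,\infty)=g(z^2,\infty)$. So in both cases Lemma 3.5 shows that $U$ is a $\phi$-potential of mass $W$, whose measure equals $\delta\mu$ on $K$.

(a) Choose $\phi<\pi/s$ with $W>1$. Let $h\in\ker\Phi$ with $\|h\|_1=1$. Then $|h|\le1$ on $\Gamma_\phi$, so the maximum principle gives
$$\log|h(z)|\le pG(z,\infty)-\sum_iG(z,x^{(i)}).$$
Let $z_p\to z\in\mathbb T\setminus\Gamma_\phi$. By lower semicontinuity of $G$, the right side at $z_p$, divided by $p$, has upper limit at most
$$U(z)-(W-1)G(z,\infty)<0.$$
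Fix $\phi<\phi'<\pi/s$. By compactness, $|h|\le e^{-cp}$ on $\mathbb T\setminus\Gamma_{\phi'}$ for large $p$, uniformly in $h$. Lemma 3.2 gives the claim.

(b) Choose $\phi>\pi/s$ with $W<1$. Discretize the measure of $U$ by polynomials $P_p$ whose zeros in $K$ are exactly the data points. Then $\deg P_p=(W+o(1))p\le p$. The polynomial $h$ of Proposition 3.4 lies in $\ker\Phi$ by (3.2). By (3.3), $f_{j,s}-th$ is feasible and has smaller norm than $f_{j,s}$. ∎

We now turn to the augmented matrix. To each $\gamma>\gamma_s$ we attach a function $U_\gamma$ and an angle $\phi<\pi/s$.

- If $\gamma<\gamma_\infty$, let $\phi$ solve $\mathcal E(\phi,B^q)=q\gamma$, and let $U_\gamma$ be the potential from Lemma 3.6.
- If $\gamma\ge\gamma_\infty$, let $\phi=0$ and $U_\gamma=g_K-\gamma$, where $g_K$ is the Green function of $\hat{\mathbb C}\setminus K$ with pole at infinity. Its level curves are confocal ellipses, so its maximum on $\mathbb T$ is attained exactly on $\Gamma_0$. This maximum equals $\gamma_\infty$.

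In both cases $U_\gamma=-\gamma$ on $K$ and $U_\gamma<0$ on $\mathbb T\setminus\Gamma_\phi$. The set
$$I_\gamma=\{u\in\mathbb R:\ U_\gamma(u)<0\}$$
is a bounded open interval containing $K$, and $U_\gamma>0$ on $\mathbb R\setminus\overline{I_\gamma}$.

Divide $K$ into $4p^2$ equal cells. We say that the data *cover* $K$ if each cell contains at least $me^{-o(p)}$ of the $x^{(i)}$.

**Theorem 3.8.** *Let $m=e^{(\gamma+o(1))p}$ with $\gamma\ge0$. The following statements hold for all large $p$.*

*(a) Let $\gamma<\gamma_s$. There is $\kappa\in(0,1)$, independent of $p$, such that $f_{\lfloor\kappa p\rfloor,s}$ is not a minimizer of (2.1) for any uncorrupted data in $K$. In particular, $[Id_m,\Phi]$ fails the null space property of order $s$. If $B=1$, one can take $\kappa=1/\sqrt2$.*

*(b) Let $\gamma>\gamma_s$. Suppose that the data cover $K$, that $s_\theta\le e^{o(p)}$, and that the outliers lie in a fixed compact subset of $I_\gamma$. Then $[Id_m,\Phi]$ has the stable null space property of order $s$, with a constant independent of $p$, and (2.1) recovers every $s$-sparse $f$.*

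*(c) Let $\gamma>\gamma_s$. Suppose that there is exactly one outlier $u^{(i)}=u$, at a fixed point $u\notin\overline{I_\gamma}$. Then no target with $f(u)\ne f(x^{(i)})$ is a minimizer of (2.1).*

*Proof.* (a) Choose $\phi>\pi/s$ with $\gamma'=\mathcal E(\phi,B^q)/q>\gamma$. Apply Proposition 3.4 to the potential of Lemma 3.6, with $\deg P_p=p$. By (3.1) and (3.2), $|h|\le e^{-\gamma'p}$ on $K$. So $\|\Phi h\|_1\to0$, uniformly over the data.

The pair $(f_{j,s}-th,\ t\Phi h)$ is feasible. By (3.3), its objective value is at most $\|f_{j,s}\|_1-t(\eta-o(1))$. When $B=1$ we have $\beta=0$, so $\kappa=1/\sqrt2$.

(b) Let $w=(-\Phi h,h)$ be a kernel vector with $\|w\|_1=1$. By Markov's inequality for polynomials, $|h|\ge\frac12\max_K|h|$ throughout some cell. That cell contains $e^{(\gamma-o(1))p}$ uncorrupted points. Hence $|h|\le e^{-(\gamma-o(1))p}$ on $K$. Also $|h|\le1$ on $\mathbb T$. The maximum principle, applied to $\log|h|-pU_\gamma$, gives
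$$|h(z)|\le\exp\big(pU_\gamma(z)+o(p)\big),\qquad z\in\mathbb C,$$
uniformly in $w$ and $z$.

It follows that every entry of $\Phi h$ is at most $e^{-cp}$ in modulus, so any $s+s_\theta$ entries contribute $o(1)$. It also follows that Lemma 3.2 applies to $h$, with any angle between $\phi$ and $\pi/s$. Thus
$$\|w_S\|_1\le\frac{\rho}{1+\rho}+o(1)$$
whenever $S$ contains at most $s$ coefficient indices and at most $s+s_\theta$ row indices. Both assertions follow.

(c) The function $U_\gamma$ satisfies (P1) with mass $1$. Let $P_p$, of degree $p$, discretize its measure. Form $h$ from the real or the imaginary parts of the coefficients of $e^{C_Up}P_p$, whichever gives the larger $|h(u)|$. Then
$$|h(u)|\ge e^{(U_\gamma(u)-o(1))p},\qquad \|h\|_1+m\max_K|h|\le e^{o(p)},$$
where the second bound uses (3.1).

Since $U_\gamma(u)>0$, the $i$th entry carries more than half of the norm of $(-\Phi h,h)$. The $i$th residual of $f$ is nonzero. Adding a small multiple of $h$ to $f$, with the sign that shrinks this residual, lowers the objective. ∎

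**Remark 3.9.** The weighted objective $\|\mathbf c\|_1+\lambda\|\mathbf e\|_1$ is also considered in [3]. With polynomially many samples, $e^{\gamma_sp}$ is the threshold for the weight.

- The proof of (a) shows failure whenever $\limsup\frac1p\log(\lambda m)<\gamma_s$.
- Conversely, let $\lambda=e^{\gamma p}$ with $\gamma>\gamma_s$. Suppose that the outliers lie in $K$ and that each cell has more than $8s_\theta$ uncorrupted points. The outlier rows then carry at most a quarter of $\|\Phi h\|_1$. With $\|h\|_1+\lambda\|\Phi h\|_1=1$, Lemma 3.2 applies as in (b). Hence every $s$-sparse $f$ is recovered.

## 4. Thresholds for Various Types of Data

### 4.1. Ergodic Data

**Theorem 4.1.** *Let $\{x^{(i)}\}$ be stationary and ergodic with almost surely distinct values. Let $\mu$ be its marginal law on $K$, assumed symmetric if $q=2$. Then Theorem 3.7 applies almost surely, with threshold $\delta_s(\mu)$.*

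*Proof.* By the ergodic theorem, the empirical measures converge weakly to $\mu$ almost surely. Since the values are distinct, $\mu$ is not concentrated at $0$. ∎

### 4.2. Mixing Data and Markov Chains

**Theorem 4.2.** *Let $\{x^{(i)}\}$ be stationary in $K$, with a marginal density bounded below on $K$. Suppose that, for some $a>0$ and all $\varphi\in C^1(K)$,*
$$\big|\operatorname{Cov}\big(\varphi(x^{(1)}),\varphi(x^{(1+n)})\big)\big|\le Cn^{-a}\|\varphi\|_{C^1}^2,\qquad n\ge1.\tag{4.1}$$
*If $m=e^{(\gamma+o(1))p}$ with $\gamma>0$, then the data almost surely cover $K$. Hence the threshold for $[Id_m,\Phi]$ is exactly $\gamma_s$.*

*Proof.* We may assume that $a\le1/2$. For each cell, choose a bump function $0\le\varphi\le1$ supported in it, with $\|\varphi\|_{C^1}\le Cp^2$ and $\mathbb E\varphi\ge cp^{-2}$. Its empirical mean has variance $O(p^4m^{-a})$. By Chebyshev's inequality, the probability that some cell has fewer than $cm/(2p^2)$ points is $O(p^{10}m^{-a})$. This is summable in $p$, so the Borel–Cantelli lemma applies. ∎

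Condition (4.1) holds for all four classes treated in [3]. For $\alpha$-mixing data, the covariance is at most $4\alpha(n)\|\varphi\|_\infty^2$. This covers i.i.d. data, exponentially strongly mixing data and uniformly ergodic Markov chains. For geometrically $\mathcal C$-mixing data with the seminorm $\sup|\varphi'|$, it follows from the definition.

### 4.3. Designed Data

**Theorem 4.3.** *Fix $B\ge1$. The least number of nodes in $[0,B]$ for which (2.2) recovers every $s$-sparse polynomial of degree at most $p$ is*
$$\Big(\cos\frac{\pi}{2s}+o(1)\Big)p .$$

*Proof.* By (3.4), $\delta_s(\mu)\ge\cos(\pi/2s)$, with equality for the point mass at $1$. Distinct nodes clustering at $1$ therefore give the upper bound, by Theorem 3.7(a).

Suppose that at most $\delta'p$ distinct nodes suffice for infinitely many $p$, where $\delta'<\delta<\cos(\pi/2s)$. Add nodes in $[\frac12,1]$ until there are $\lfloor\delta p\rfloor$ of them. This preserves recovery. Along a subsequence, the empirical measures converge to a limit that is not concentrated at $0$. This contradicts Theorem 3.7(b). ∎

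### 4.4. Multivariate Data

Fix $d$, let the data and outliers lie in $K^d$, and use all monomials of total degree at most $p$. Covering now refers to a grid of $(4dp^2)^d$ equal cubes.

**Theorem 4.4.** *Let $m=e^{(\gamma+o(1))p}$.*

*(a) Theorem 3.8(a) holds in every dimension.*

*(b) If $\gamma>\gamma_\infty$, the data cover $K^d$ and $s_\theta\le e^{o(p)}$, then for large $p$ the program (2.1) recovers every polynomial of degree at most $p$.*

*Consequently, if the sparsity level tends to infinity, however slowly, the exact exponent is $\gamma_\infty$ in every dimension.*

*Proof.* For (a), use polynomials in the first variable.

For (b), Siciak's product formula [15, Theorem 5.1.8] gives
$$|h(z)|\le\max_{K^d}|h|\,\exp\big(p\max_lg_K(z_l)\big),\qquad z\in\mathbb C^d.$$
Hence $\|h\|_1\le\binom{p+d}{d}e^{\gamma_\infty p}\max_{K^d}|h|$. Markov's inequality in each variable gives $\|\Phi h\|_1\ge e^{(\gamma-o(1))p}\max_{K^d}|h|$. The coefficients and the outlier rows together thus carry a vanishing fraction of the norm of $(-\Phi h,h)$.

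The last assertion follows because $\gamma_s\uparrow\gamma_\infty$. ∎

## 5. Examples and Numerical Values

**Example 1.** Let $K=[0,1]$ and $\phi=\pi/s$, and put $k=\cos(\phi/2)$ and $u=\sin(\theta/2)$. In Lemma 3.6, for $0<\theta<\pi-\phi$,
$$Y(e^{i\theta})^2=\tfrac12\Big(1-i\sqrt{k^2/u^2-1}\Big),\qquad-\operatorname{Im}Y(e^{i\theta})=\tfrac12\sqrt{k/u-1}.$$
Integrating (3.6) from $1\in K$ to the endpoint of $\Gamma_\phi$ yields (1.1). For $K=[-1,1]$, the exponent is half as large. The table gives rounded values of our formulas.

| | $s=2$ | $s=3$ | $s\to\infty$ |
|---|---|---|---|
| $e^{\gamma_s}$ on $[0,1]$ | 3.17 | 4.27 | $3+2\sqrt2$ |
| $e^{\gamma_s}$ on $[-1,1]$ | 1.78 | 2.07 | $1+\sqrt2$ |
| $\delta_s$, best nodes in $[0,1]$ | 0.707 | 0.866 | 1 |
| $\delta_s$, uniform law on $[0,1]$ | 0.772 | 0.896 | 1 |

**Example 2.** Let $f(x)=x^j-x^{j+1}$ with $j=\lfloor p/\sqrt2\rfloor$, and let $p$ be large. No $3^p$ exact samples in $[0,1]$ allow (2.1) to recover $f$. With $\lceil3.2^p\rceil$ independent uniform samples, it recovers every two-term polynomial.

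**Example 3.** Let $K=[-1,1]$ and $\gamma\ge\gamma_\infty$. Then $I_\gamma=(-\cosh\gamma,\cosh\gamma)$. With about $(1+\sqrt2)^p$ samples that cover $K$, subexponentially many outliers in $[-1.41,1.41]$ are harmless for sparse targets. A single outlier at $1.42$ with nonzero residual prevents recovery.

## 6. Conclusion

The exponential dependence on the degree in the guarantee of [3] belongs to the program itself. Sparsity lowers the exponent only from $\gamma_\infty$ to $\gamma_s$, and weak dependence does not change it. Even with exact constraints, basis pursuit needs a number of nonnegative nodes proportional to the degree.

Our results are asymptotic and do not describe the behavior at the thresholds. For fixed $s$ and $d\ge2$, we have only placed the exponent between $\gamma_s$ and $\gamma_\infty$. The case of asymmetric data of both signs also remains open. There one expects two missing bands in general position, which would require a new version of Lemma 3.1.
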